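# THE ROUND COMPLEXITY OF DISTRIBUTED RELATIVELY SMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated mirror descent is known to converge when the aggregate cost is relatively smooth and relatively strongly convex, and the mean-square disagreement of the local gradients grows at most like the Bregman divergence to the minimizer. The known guarantee pays the full condition number in communication rounds, however small the disagreement. We ask when local computation can remove this cost, and we determine the optimal number of rounds for linear-span protocols up to absolute constants. With $K$ agents, $L$ participants per round, condition number $\kappa$ and normalized heterogeneity $H$, each halving of the error costs $\min\{\kappa,KH\}+\min\{K\kappa,H\}/L$ rounds. Thus unlimited local computation helps only when $H$ is below $\kappa/K$. In that range, an optimal method lets one agent propose a path and a second agent retrace it. In Euclidean geometry, the same formula with $\sqrt\kappa$ in place of $\kappa$ is optimal without the span restriction.

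***Index Terms*—** Federated learning, relative smoothness, mirror descent, communication complexity, lower bounds.

## 1. INTRODUCTION AND RELATED WORKS

Let $K\ge2$ agents hold continuously differentiable costs $J_k:\mathbb R^M\to\mathbb R$. Coordinated by a server, they seek

$$w^o\triangleq\arg\min_w J(w),\qquad J(w)\triangleq\frac1K\sum_{k=1}^KJ_k(w).\tag{1}$$

The geometry is set by a differentiable, 1-strongly convex proximity function $h$, with Bregman divergence

$$D_h(y,x)\triangleq h(y)-h(x)-\nabla h(x)^{\mathsf T}(y-x)\ge\tfrac12\|y-x\|^2.\tag{2}$$

Jegnell and Vlaski [1] analyzed federated mirror descent under two conditions. First, $J$ is $\delta$-smooth and $\nu$-strongly convex relative to $h$ [2, 3]. Second, the variance of a randomly chosen local gradient is at most $2\beta^2D_h(w^o,w)+\sigma^2$. Nothing further, not even convexity, is required of the individual costs. Write

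$$\kappa\triangleq\frac\delta\nu,\qquad H(t)\triangleq\frac{\beta^2}{\nu^2}+\frac{\sigma^2}{\nu t}.\tag{3}$$

With $L$ agents per round, their analysis halves an error of size $t$ in $O(\kappa+H(t)/L)$ rounds.

The term $\kappa$ remains as the agents become alike, although identical agents would have no need to cooperate. *How small must the heterogeneity be before local computation can replace communication?* One might expect the threshold $H\approx\kappa$. We show that the optimal cost of a halving is of order

$$\min\{\kappa,KH(t)\}+\frac1L\min\{K\kappa,H(t)\},\tag{4}$$

so the threshold is $K$ times smaller. In a sufficiently large network, any fixed positive heterogeneity removes the entire worst-case benefit of local computation.

### 1.1. Communication Complexity

Upper bounds for stochastic mirror descent under relative smoothness appear in [1, 4, 5]. For a single cost, Dragomir et al. [6] proved that mirror descent cannot be accelerated by linear-span methods when $h$ is arbitrary. Aguirre and Ostrovskii [7] ruled out acceleration for the entropy. These lower bounds count gradient evaluations, so they do not limit a protocol that evaluates many gradients per round.

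The lower bounds on rounds that we know of are Euclidean, and many descend from Arjevani and Shamir [8]. For smooth convex local costs, local steps help when every agent's gradient is uniformly close to the average [9]. A lower bound under a per-agent condition is given in [10]. If heterogeneity is controlled only at the minimizer, local steps do not help [11]. Under a global mean-square bound, local SGD has been analyzed for smooth convex or weakly convex local costs [12, 13], and it can improve on minibatch SGD [12]. Wang [14] studies capped participation under Hessian similarity. We know of no earlier result that determines the complexity of the class in [1] or identifies the threshold $\kappa/K$.

Our proofs borrow several devices. Building $h$ from the hard cost and Huber-type terms follows [6]. Giving each link of a chain to random, upweighted holders is close to [14, 16], and random rotations are used as in [17]. Our retracing step is a multi-step relative of the hybrid proximal extragradient step [15]. The new ingredients are the analysis of retracing and a construction that stops each agent on its own private search direction.

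## 2. PROBLEM AND ALGORITHM FORMULATION

A *protocol* starts at $w_0=0$ and knows the scalar problem parameters. In each round, the server selects at most $L\le K$ agents. Each selected agent receives the whole history, makes any finite number of adaptive value and gradient queries to its own cost, and reports everything. All parties may evaluate $h$, $\nabla h$ and $(\nabla h)^{-1}$ freely. All decisions may depend on past observations and on a random seed. We count rounds and do not limit message length.

In a *span protocol*, every query point, and the final output, lies in the linear span of the vectors available to the party forming it. This is a federated version of the model in [6].

We use three steps, each with a parameter $\tau>0$. A step maps a model $w$ to a new model $\boldsymbol w^+$ and a candidate output $\boldsymbol z$. The *sampled step* is the method of [1]. For a uniformly drawn set $\mathcal L$ of $L$ agents,

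$$\nabla h(\boldsymbol w^+)=\nabla h(w)-\frac\tau L\sum_{k\in\mathcal L}\nabla J_k(w),\qquad \boldsymbol z=\boldsymbol w^+.\tag{5}$$

The *full step* uses $\nabla J(w)$ instead, collected over $\lceil K/L\rceil$ rounds.

The *retracing step* takes two rounds. Let $Q=\lceil\tau\delta\rceil$ and $\mu=\tau/Q$. In the first round, agent 1 computes a path from $z_0=w$:

$$\nabla h(z_{p+1})=\nabla h(z_p)-\mu\nabla J_1(z_p),\qquad p=0,\dots,Q-1.\tag{6}$$

In the second round, a uniformly drawn agent $\boldsymbol\ell$ evaluates its own gradients along that path, and the server sets

$$\nabla h(\boldsymbol w^+)=\nabla h(w)-\mu\sum_{p=0}^{Q-1}\nabla J_{\boldsymbol\ell}(z_p),\qquad \boldsymbol z=\frac1Q\sum_{p=1}^Qz_p.\tag{7}$$

The path is independent of $\boldsymbol\ell$, so the gradients in (7) are unbiased. All three steps obey the span restriction.

## 3. ANALYSIS

### 3.1. Modeling Conditions

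Define $s_k\triangleq\nabla J_k-\nabla J$, $D(w)\triangleq D_h(w^o,w)$ and $g(w)\triangleq J(w)-J(w^o)$.

**Assumption 1 (Relative heterogeneity).** *For all $w$,*

$$\frac1K\sum_{k=1}^K\|s_k(w)\|^2\le2\beta^2D(w)+\sigma^2.\tag{8}$$

This is the gradient noise condition of [1], normalized to one sampled agent. Sampling $L$ agents without replacement multiplies the variance by $\frac{K-L}{L(K-1)}\le\frac1L$.

**Assumption 2 (Relative smoothness and strong convexity).** *The functions $\delta h-J$ and $J-\nu h$ are convex, where $0<\nu\le\delta$.*

A protocol *succeeds* if its output satisfies $\mathbb E g(\widehat{\boldsymbol w})\le\epsilon$ on every instance, of any dimension, that satisfies both assumptions and $\nu D(w_0)\le\Delta$.

### 3.2. Complexity Analysis

**Theorem 1 (One-step guarantee).** *Under Assumptions 1 and 2, each step satisfies*

$$\mathbb E\Big\{D(\boldsymbol w^+)+\frac\tau5g(\boldsymbol z)\Big\}\le\Big(1-\frac{\tau\nu}5\Big)D(w)+\lambda\tau^2\big(2\beta^2D(w)+\sigma^2\big)\tag{9}$$

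*for $\tau\le\bar\tau$, with the following constants.*

| Step | $\lambda$ | $\bar\tau$ | Rounds per step |
|---|---|---|---|
| Sampled | $1/L$ | $1/(2\delta)$ | $1$ |
| Full | $0$ | $1/(2\delta)$ | $\lceil K/L\rceil$ |
| Retracing | $26K$ | $\min\{1/\nu,\ 1/(\sqrt{8K}\beta)\}$ | $2$ |

*If the bound in (8) holds for each agent separately, then $K$ may be replaced by 1 in the last row.*

*Proof.* The first two rows follow from [1, Eq. (52)], which gives (9) with both factors $1/5$ replaced by 1. The last row is proved in Appendix A. □

The last row does not involve $\delta$. Our main result states that the best of these three steps is optimal at every error level. Define

$$\mathcal R(x)\triangleq\int_\epsilon^\Delta\Big(\min\{x,KH(t)\}+\frac1L\min\{Kx,H(t)\}\Big)\frac{dt}t.\tag{10}$$

**Theorem 2 (Optimal number of rounds).** *There is an absolute constant $C_0$ such that, whenever*

$$\min\{\kappa,\ KH(\Delta),\ \Delta/\epsilon\}\ge C_0,\tag{11}$$

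*the smallest number of rounds of a successful span protocol is $\Theta(\mathcal R(\kappa))$, with absolute implied constants.*

*The lower bound given by the first term of (10) holds even if every local cost is relatively smooth, in the sense that $\delta h\pm J_k$ are convex. For $L=K$, this term determines the order of (10).*

*Proof.* Appendix B. □

The three regimes are as follows.

| Heterogeneity | Optimal step | Order of rounds per halving |
|---|---|---|
| $H\le\kappa/K$ | Retracing | $KH$ |
| $\kappa/K\le H\le K\kappa$ | Sampled | $\kappa+H/L$ |
| $H\ge K\kappa$ | Full | $K\kappa/L$ |

Thus the method of [1], with stagewise step-sizes, is optimal over a range of heterogeneity whose endpoints differ by a factor $K^2$. Below that range, retracing saves rounds while using only $O(\kappa)$ gradient evaluations per halving.

The factor $K$ arises because (8) averages over agents at a *common* point. We tilt each agent's gradient by a tiny, agent-specific angle. When an agent follows its own gradient, it reaches points that no other agent visits in that round. There its error can take up a constant fraction of the whole budget in (8), which is enough to stop its progress.

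Theorem 2 takes the worst case over $h$ and concerns span protocols. The factor $K$ also appears when $h$ is Euclidean and queries are not confined to a span.

**Theorem 3 (Euclidean geometry).** *Fix $h=\frac12\|\cdot\|^2$ and assume (11). Consider all randomized protocols for which the number of queries, and the norms of the queries and output, are bounded independently of $M$. These bounds may be arbitrarily large. The smallest number of rounds of a successful protocol is $\Theta(\mathcal R(\sqrt\kappa))$.*

*Proof.* Appendix C. □

## 4. EXAMPLES

Take $L=K$, $\sigma=0$ and $\beta^2=\nu^2\kappa/K$, with $\kappa$ and $\Delta/\epsilon$ at least $C_0$. The heterogeneity tends to zero as $K$ grows. Nevertheless, Theorem 2 requires $\Theta(\kappa\log(\Delta/\epsilon))$ rounds, the same order as mirror descent without local steps. If each agent satisfied the same bound separately, retracing would need only $O(\log(\Delta/\epsilon))$ rounds for $K\ge\kappa$. Mean-square and per-agent heterogeneity bounds can therefore differ in round complexity by the full condition number.

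Next take $\beta=0$, the bounded-variance case. Retracing is optimal while the error exceeds $K\sigma^2/\delta$. Sampled steps are optimal from there down to $\sigma^2/(K\delta)$, and full steps are optimal afterwards.

## 5. CONCLUSION

We have determined the round complexity of the problem class of [1], up to absolute constants, in the range (11). The hard instances have nonconvex local costs, as that class permits, and the lower bounds are not claimed for convex local costs. Whether the span restriction can be removed for general $h$ remains open.

## A. PROOF OF THEOREM 1

Write $D_p=D(z_p)$, $g_p=g(z_p)$ and $Z^2=K(2\beta^2\max_pD_p+\sigma^2)$. By (8), $\|s_k(z_p)\|\le Z$ for all $k,p$. This is the only use of the factor $K$.

For any $u$, recursion (6) and the three-point identity give

$$\mu\nabla J_1(z_p)^{\mathsf T}(z_{p+1}-u)=D_h(u,z_p)-D_h(u,z_{p+1})-D_h(z_{p+1},z_p).$$

Assumption 2 gives

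$$J(z_{p+1})-J(u)\le\nabla J(z_p)^{\mathsf T}(z_{p+1}-u)+\delta D_h(z_{p+1},z_p)-\nu D_h(u,z_p).$$

Since $\mu\delta\le1$, these combine to

$$\begin{aligned}&\mu\big(J(z_{p+1})-J(u)\big)+D_h(u,z_{p+1})+\mu\nu D_h(u,z_p)\\&\qquad\le D_h(u,z_p)+\mu s_1(z_p)^{\mathsf T}(u-z_{p+1}).\end{aligned}\tag{12}$$

*Bounds on the path.* Fix $p$ and let $X=\max_{p\le i\le Q}D_h(u,z_i)$. Summing (12) from index $p$ gives $X\le D_h(u,z_p)+\tau g(u)+\tau Z\sqrt{2X}$. By Young's inequality,

$$X\le2D_h(u,z_p)+2\tau g(u)+2\tau^2Z^2.\tag{13}$$

Take $u=w^o$. Using $p=0$ together with $8K\beta^2\tau^2\le1$, and then using general $p$, we obtain

$$Z^2\le4K(2\beta^2D_0+\sigma^2),\qquad D_Q\le2D_p+2\tau^2Z^2.\tag{14}$$

Taking $u=z_p$ instead gives $\|z_Q-z_p\|^2\le4\tau g_p+4\tau^2Z^2$. Hence

$$Z\|z_Q-z_p\|\le\frac{\|z_Q-z_p\|^2}{8\tau}+2\tau Z^2\le\frac{g_p}2+\frac52\tau Z^2.\tag{15}$$

*The correction.* Let

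$$\boldsymbol\zeta=\nabla h(z_Q)-\nabla h(\boldsymbol w^+)=\mu\sum_{p<Q}\big(s_{\boldsymbol\ell}(z_p)-s_1(z_p)\big).$$

Then $\|\boldsymbol\zeta\|\le2\tau Z$ and $\mathbb E\boldsymbol\zeta=-\mu\sum_{p<Q}s_1(z_p)$. Strong convexity of $h$ gives $D_h(z_Q,\boldsymbol w^+)\le\frac12\|\boldsymbol\zeta\|^2$. The three-point identity therefore yields

$$D(\boldsymbol w^+)\le D_Q+2\tau^2Z^2+\boldsymbol\zeta^{\mathsf T}(w^o-z_Q).\tag{16}$$

Sum (12) with $u=w^o$ and add the expectation of (16). The inner products combine into $\mu\sum_{p<Q}s_1(z_p)^{\mathsf T}(z_Q-z_{p+1})$, which is bounded by (15). Thus

$$\mathbb ED(\boldsymbol w^+)+\frac\mu2\sum_{p=1}^Qg_p+\mu\nu\sum_{p<Q}D_p\le D_0+\frac92\tau^2Z^2.\tag{17}$$

Relations (16) and (14) also give, for every $p$,

$$D(\boldsymbol w^+)\le2D_Q+4\tau^2Z^2\le4D_p+8\tau^2Z^2.$$

Insert this lower bound on $D_p$ into (17). Using $\tau\nu\le1$ and convexity of $J$,

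$$\Big(1+\frac{\tau\nu}4\Big)\mathbb ED(\boldsymbol w^+)+\frac\tau2g(\boldsymbol z)\le D_0+\frac{13}2\tau^2Z^2.$$

Now (9) follows from (14) and the inequality $(1+x/4)^{-1}\le1-x/5$ on $[0,1]$. □

## B. PROOF OF THEOREM 2

Each of the two terms in parentheses in (10) is nonincreasing in $t$ and at most doubles when $t$ is halved. We use this to compare sums with integrals.

### B.1. Upper Bound

Suppose a stage starts with $\nu\mathbb ED\le t$. Run $I=\lceil10/(\tau\nu)\rceil$ steps of one type, with

$$\tau=\min\Big\{\bar\tau,\frac1{40\lambda\nu H(t)}\Big\}.$$

Put $\theta=\tau\nu/5$, and let $d_i$ be the value of $\nu\mathbb ED$ after $i$ steps. If $d_{i-1}\le t$, then (9) gives

$$d_i+\theta\,\mathbb Eg(\boldsymbol z_i)\le(1-\theta)d_{i-1}+\theta t/4.$$

By induction $d_i\le t$ throughout, and $d_I\le(e^{-2}+1/4)t\le t/2$. Summing the inequalities shows that the average of the candidates $\boldsymbol z_i$ has expected gap at most $t$.

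We have $I=O(1/(\nu\bar\tau)+\lambda H(t))$. The stage therefore costs $O(\kappa+H(t)/L)$, $O(K\kappa/L)$ or $O(1+KH(t))$ rounds for the three steps, respectively. Retracing uses $2QI=O(\kappa+I)$ gradients. Run the cheapest option at $t=\Delta,\Delta/2,\dots$, ending with the first $t\le\epsilon$. The total is $O(\mathcal R(\kappa))$.

### B.2. A Chain and Its Proximity Function

Let $c>0$ be a sufficiently small absolute constant, and take $C_0$ large in terms of $c$. We will use either $N(t)=c\min\{\kappa,KH(t)\}$ or $N(t)=c\kappa$. In both cases $2\le N(t)\le c\kappa$ for $t\le\Delta$.

Set $t_1=\Delta$, $N_j=N(t_j)$ and $t_{j+1}=(1-1/N_j)t_j$. Let $n$ be the last index with $t_n\ge200\epsilon$, and then reset $N_n=1$ and $t_{n+1}=0$. Since $t_n<400\epsilon\le\Delta/2$, restricting either term of (10) to $[t_n,\Delta]$ loses only a constant factor. For $j<n$,

$$t_{j+1}\ge t_j/2,\qquad\int_{t_{j+1}}^{t_j}\frac{dt}t\le\frac2{N_j}.\tag{18}$$

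Fix two $C^\infty$ functions on $\mathbb R$:

- a convex $\psi$, with $\psi=0$ on $(-\infty,1]$ and $\psi'=1$ on $[2,\infty)$;
- a cutoff $\chi$ with values in $[0,1]$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $(-1,1)$.

Put $\varsigma(s)=s\chi(s)$, let $C_\chi$ bound $|\varsigma'|$ and $|\varsigma''|$, and set $C_1=3(C_\chi+1)$. Define

$$\psi_j(s)=\frac{\psi(4N_js)}{4N_j},\qquad q_j=1-\frac1{2N_j},$$

and define $b_j>0$ by

$$2\nu b_j^2=\frac{t_j}{2N_j}-\frac4\kappa(2t_{j+1}+C_1t_j).\tag{19}$$

For $c\le1/(32+16C_1)$,

$$\nu b_j^2\ge\frac{t_j}{8N_j}=\frac{t_j-t_{j+1}}8.\tag{20}$$

A point $w\in\mathbb R^{3n}$ consists of blocks $(x_j,u_j)\in\mathbb R\times\mathbb R^2$. Write $y_j=x_j/b_j$ and $y_0=1$. Let $V_j$ be the subspace of the first $j$ blocks, with $V_0=\{0\}$. For small parameters $\alpha_j,\eta_j>0$, define

$$F(w)=\sum_{j=1}^nt_j\psi_j(y_{j-1}-q_jy_j),\tag{21}$$

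$$\Phi(y)=\sum_{j=1}^nt_j\Big[\sum_{\pm,\pm}\psi_j(\pm y_{j-1}\pm q_jy_j)+C_1\sqrt{y_j^2+\eta_j^2}\Big],\tag{22}$$

$$h(w)=\frac12\|w\|^2+\frac2\delta\sum_{S\subseteq\{1,\dots,n\}}\Big(\prod_{j\in S}\alpha_j^2\Big)\Phi(y^S).\tag{23}$$

Here $y^S_j=\|u_j\|/(\alpha_jb_j)$ for $j\in S$, and $y^S_j=y_j$ otherwise. We call the $j$th summand of $F$ *link $j$*.

The function $\Phi$ is smooth, convex and even in each of $y_1,\dots,y_n$. Hence it is nondecreasing in each $|y_j|$, and $\partial_j\Phi=0$ where $y_j=0$. Every term of (23) is therefore convex and $C^1$, and $h$ is 1-strongly convex. The term $S=\emptyset$ shows that

$$\tfrac\delta2h(w)-\tfrac\delta4\|w\|^2-\Phi(y)\ \text{ is convex.}\tag{24}$$

Fix distinct unit vectors $v_1,\dots,v_K\in\mathbb R^2$, and define the private subspaces

$$W_{j,k}=\{w\in V_j:\ u_j=\alpha_jx_jv_k\},\qquad V_{j-1}\subset W_{j,k}\subset V_j.$$

**Lemma 1.** *Both $\nabla h$ and $(\nabla h)^{-1}$ map each $V_j$ and each $W_{j,k}$ into itself.*

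*Proof.* By evenness, a zero block of $w$ gives a zero block of $\nabla h(w)$. Suppose $u_j=\alpha_jx_jv_k$. In (23), pair each $S\not\ni j$ with $S\cup\{j\}$, noting that $y_j^{S\cup\{j\}}=|y_j|$. Up to the weight of $S$, the pair contributes $b_j^{-1}\partial_j\Phi(y^S)(1,\alpha_jv_k)$ to block $j$ of the gradient. This proves the claim for $\nabla h$.

On an invariant subspace $W$, the map $\nabla h$ is the gradient of the strongly convex function $h|_W$. It is therefore onto $W$, which proves the claim for the inverse. □

**Lemma 2.** *Let $J=2\nu h+F+e$, where $e$, $\nabla e$ and $\nabla^2e$ are uniformly bounded in norm by $\xi$. If $\xi$ and all $\alpha_j,\eta_j$ are small enough, then Assumption 2 holds and $\nu D(0)\le\Delta$. Moreover,*

$$|y_i|\le\tfrac14\ \text{ for all } i\ge j\quad\Longrightarrow\quad2\beta^2D(w)+\sigma^2\ge\tfrac1{32}\nu t_jH(t_j),\tag{25}$$

$$|y_n|\le\tfrac14\quad\Longrightarrow\quad g(w)\ge\tfrac{25}8\epsilon.\tag{26}$$

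*Proof.* For $\xi\le\nu$, the function $J-\nu h=F+(\nu h+e)$ is convex. Since $\Phi-F$ is convex and $\kappa\ge4$, (24) shows that $\delta h-J$ is convex.

Next, $\nabla h(0)=0$, $F\ge0$ and $F(0)\le\Delta$. So $J(w^o)\le J(0)$ gives $2\nu D(0)\le\Delta+2\xi\le2\Delta$.

Let $w^*$ be the point with all $y_j=1$ and all $u_j=0$. At this point,

$$\partial_{y_j}F=-q_jt_j+t_{j+1}=-\frac{t_j}{2N_j},\qquad\partial_j\Phi=2t_{j+1}+\frac{C_1t_j}{\sqrt{1+\eta_j^2}}.$$

The terms of (23) with $S\ne\emptyset$ have gradient $O(\max_j\alpha_j^2)$ at $w^*$, uniformly in the $\eta_j$. By (19), $\nabla J(w^*)\to0$ as the small parameters tend to zero. Since $\|w^o-w^*\|\le\|\nabla J(w^*)\|/\nu$, we can ensure $y_j^o\ge3/4$ for all $j$.

Under the hypothesis of (25), relation (20) now gives $\nu\|w-w^o\|^2\ge t_j/32$, and (25) follows from (2). For $j=n$, strong convexity gives $g(w)\ge t_n/64$, which implies (26). □

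### B.3. Masking a Link

Let $\gamma=\min_j1/(16N_j)$, and require $\eta_j\le\gamma$ and $\alpha_j\le\gamma b_j$. Define the *mask*

$$T_j=t_j\big[\psi_j(y_{j-1})-\psi_j(y_{j-1}-q_jy_j)\big]\,\chi\Big(\frac{y_j}{\eta_j}\Big)\prod_{i>j}\chi\Big(\frac{y_i}\gamma\Big).\tag{27}$$

Near $V_{j-1}$, adding $T_j$ to link $j$ removes its dependence on $y_j$. On the support of $T_j$ we have $y_{j-1}\ge3\gamma$, and in particular

$$y_{j-1}\ge2\gamma,\qquad|y_i|\le\gamma\ \text{ for all }i\ge j.\tag{28}$$

The sets (28) are disjoint for different $j$.

Writing the bracket in (27) as an integral of $\psi_j'$ shows that $T_j$ has the form

$$T=A(w)\,\eta_j\varsigma(y_j/\eta_j),$$

where $|A|\le t_j$, and $A$ is smooth, has bounded derivatives and does not depend on $\eta_j$. For any function of this form, $\|\nabla T\|\le C_\chi t_j/b_j+O(\eta_j)$. For small $\eta_j$, (20) gives

$$\|\nabla T\|^2\le C_2\nu N_jt_j,\qquad C_2\triangleq32C_\chi^2.\tag{29}$$

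Let $d$ be a direction with $y_j$-component $d_j$. The Hessian of $T$ vanishes unless $|y_j|\le\eta_j$. There, the product rule and Young's inequality give

$$|d^{\mathsf T}\nabla^2T\,d|\le\frac{(C_\chi+1)t_j}{\eta_j}d_j^2+O(\eta_j)\|d\|^2.\tag{30}$$

On this interval, the second derivative of $\sqrt{y_j^2+\eta_j^2}$ is at least $1/(3\eta_j)$. The square-root term of (22) therefore dominates the first term of (30).

Call a function $G$ *flat along* a subspace $W$ if $G(w)=G(\Pi_Ww)$ for all $w$ within some fixed positive distance of $W$. Here $\Pi_W$ is the orthogonal projection. Flatness implies $\nabla G(W)\subseteq W$.

### B.4. The First Term

Take $N(t)=c\min\{\kappa,KH(t)\}$. Give agent $k$ the tilted coordinates

$$x_{j,k}=x_j+\frac{\alpha_j}{1+\alpha_j^2}\,\varsigma(v_k^{\mathsf T}u_j-\alpha_jx_j).\tag{31}$$

The difference $x_{j,k}-x_j$ is at most $\alpha_j$ in magnitude, and its first two derivatives are uniformly $O(\alpha_j)$. Near $W_{j,k}$,

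$$x_{j,k}=\frac{x_j+\alpha_jv_k^{\mathsf T}u_j}{1+\alpha_j^2},\tag{32}$$

which depends only on the projection of $w$ onto $W_{j,k}$.

Let $r_j=\frac12\alpha_j\gamma b_j\min_{k\ne l}\|v_k-v_l\|$. For $2\le j\le n$, obtain $T_{j,k}$ from $T_j$ by replacing $x_{j-1}$ with $x_{j-1,k}$, and then multiplying by

$$\chi\big(\|u_{j-1}-\alpha_{j-1}x_{j-1}v_k\|/r_{j-1}\big).$$

The support of $T_{j,k}$ still satisfies (28). On that set, the centers $\alpha_{j-1}x_{j-1}v_k$ for different $k$ are at least $4r_{j-1}$ apart. Hence all the $T_{j,k}$ have disjoint supports. Also, for $l\ne k$, the support of $T_{j,l}$ has positive distance from $W_{j-1,k}$.

With agent indices taken modulo $K$, put

$$P_k=F+\sum_{j=2}^n(T_{j,k}-T_{j,k+1}).$$

The average of the $P_k$ is $F$. Form $\widetilde P_k$ by substituting $x_{i,k}$ for $x_i$. In $F$, make this substitution for all $i$. In $T_{j,k}$ and $T_{j,k+1}$, make it for all $i\ge j$. Finally, set

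$$e_k=\chi(y_n/\gamma)(\widetilde P_k-P_k),\qquad G_k=P_k+e_k,\qquad J_k=2\nu h+G_k.\tag{33}$$

*Choice of parameters.* Fix a small $\xi$, and then choose $\eta_1,\alpha_1,\eta_2,\alpha_2,\dots$ in this order, each sufficiently small. Among these, $T_{j,k}$ depends only on $\alpha_{j-1}$ and $\eta_j$. It has the form considered in B.3, so the choice of $\eta_j$ secures (29) and makes the last term of (30) at most $\nu\|d\|^2$.

The substitution into $T_{j,k}$ involves only $\alpha_i$ with $i\ge j$, which are chosen later. The first three derivatives of $F$ and of each mask are bounded. We can therefore make $e_k$, $\nabla e_k$ and $\nabla^2e_k$ uniformly smaller than $\xi$. Lemma 2 then applies with $e=\frac1K\sum_ke_k$.

*Local relative smoothness.* At most one mask is active at any point. By (22), (24) and (30), the functions $\frac\delta2h\pm G_k$ are convex. Since $2\nu\le\delta/2$, so are $\delta h\pm J_k$.

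*Assumption 1.* Each mask occurs in only two of the $P_k$. On the support of $T_{j,l}$, (29) gives

$$\frac1K\sum_k\|s_k\|^2\le\frac{4C_2\nu N_jt_j}K+2\xi^2\le4cC_2\nu t_jH(t_j)+2\xi^2.$$

Outside all these supports, the left side is at most $\xi^2$, and it vanishes unless $|y_n|\le\gamma$. In both cases, (25) implies (8) for small $c$ and $\xi$.

*Flatness.* We claim that $G_k$ is flat along $W_{j,k}$ for every $j<n$. Within a small fixed distance of this subspace, all blocks after the $j$th are small, so $G_k=\widetilde P_k$. Its terms behave as follows.

- Links and masks with index at least $j+2$ vanish.
- The term coming from $T_{j+1,k+1}$ vanishes, by the separation of supports in block $j$.
- All cutoffs in the term coming from $T_{j+1,k}$ equal one. Its sum with link $j+1$ is $t_{j+1}\psi_{j+1}(x_{j,k}/b_j)$.
- All remaining terms depend on block $j$ only through $x_{j,k}$. They involve later blocks only through cutoffs that equal one.

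The claim now follows from (32).

*Counting rounds.* Suppose all shared vectors lie in $V_{j-1}$ before round $j<n$. By flatness and Lemma 1, agent $k$ cannot leave $W_{j,k}$, however many queries it makes. All shared vectors therefore lie in $V_j$ after the round.

With fewer than $n$ rounds, the output has $y_n=0$ and fails by (26). By (18), a successful protocol thus needs

$$R\ge n\ge\frac c4\int_{t_n}^\Delta\min\{\kappa,KH(t)\}\frac{dt}t\tag{34}$$

rounds.

### B.5. The Second Term

Now take $N(t)=c\kappa$, with the corresponding new sequence $t_j$, and put

$$m_j=\max\big\{1,\min\{K,\lfloor H(t_j)/\kappa\rfloor\}\big\}.$$

For each $j$, partition the agents into $m_j$ groups of size at least $K/(2m_j)$. Choose one group $\mathcal S_j$ uniformly, independently over $j$. With $\alpha_j,\eta_j$ small enough for Lemma 2 and (29), set

$$G_k=F+\sum_{j=1}^n\Big(1-\frac K{|\mathcal S_j|}\mathbb 1\{k\in\mathcal S_j\}\Big)T_j,\qquad J_k=2\nu h+G_k.\tag{35}$$

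The coefficients of $T_j$ average to zero over the agents, so Lemma 2 applies with $e=0$. Their mean square is $K/|\mathcal S_j|-1$. This is zero if $m_j=1$. Otherwise it is at most $2m_j$, and $m_jN_j\le cH(t_j)$. Assumption 1 follows from (25), (28) and (29).

Suppose $k\notin\mathcal S_j$. Near $V_{j-1}$, the mask $T_j$ removes $y_j$ from link $j$, and later links and masks vanish. The cutoffs of earlier masks in $y_j,\dots,y_n$ equal one. Hence $G_k$ is flat along $V_{j-1}$, and near this subspace it is determined by $\mathcal S_1,\dots,\mathcal S_{j-1}$.

List the contacted agents sequentially, and maintain a pointer $j$, initially 1. When agent $k$ is contacted, test whether $k\in\mathcal S_j$. Advance the pointer and repeat until a test fails or the pointer passes $n$. Each contact produces at most one failed test.

While $j\le n$, all vectors obtained lie in $V_{j-1}$. A successful test identifies its group, so all observations are determined by the seed and the test outcomes.

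For the analysis, continue contacting agents cyclically after the protocol stops. Let $X_j$ count the failed tests at link $j$. When the pointer first reaches $j$, the group $\mathcal S_j$ is still uniform. Conditional on the seed and the history, the agents tested up to the first success follow a fixed sequence. Therefore $X_j\ge\lfloor m_j/2\rfloor$ with probability at least $1/2$.

Let $\Sigma=\sum_j\lfloor m_j/2\rfloor$. The variable $\sum_j\min\{X_j,\lfloor m_j/2\rfloor\}$ is at most $\Sigma$ and has mean at least $\Sigma/2$. If $\Sigma>0$, it exceeds $\Sigma/4$ with probability at least $1/3$.

If $RL<\Sigma/4$, the output therefore lies in $V_{n-1}$ with probability at least $1/3$. By (26), its expected gap exceeds $\epsilon$ for some fixed choice of the groups. Success thus requires $RL\ge\Sigma/4$.

It remains to compare $\Sigma$ with (10). If $H(t_j)\ge2\kappa$, then $\min\{K,H(t_j)/\kappa\}\le4\lfloor m_j/2\rfloor$. Otherwise $H(t)\le4\min\{\kappa,KH(t)\}$ on $[t_{j+1},t_j]$. Using (18),

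$$\int_{t_n}^\Delta\min\{K\kappa,H(t)\}\frac{dt}t\le\frac{16}c\Sigma+4\int_{t_n}^\Delta\min\{\kappa,KH(t)\}\frac{dt}t.$$

Together with (34), this gives $R=\Omega(\mathcal R(\kappa))$. □

## C. PROOF OF THEOREM 3

### C.1. Upper Bound

Keep the retracing stage, and accelerate the other two as in [18]. Let $\lambda=1/L$ for sampled gradients and $\lambda=0$ for full gradients. For a stage starting at $x_0=z_0$ with $\nu\mathbb ED(z_0)\le t$, put

$$I=\big\lceil\max\{\sqrt{32\kappa},\,256\lambda H(t)\}\big\rceil,\qquad a_i=\frac{8i}{\nu I^2},\qquad B_i=\sum_{p\le i}a_p.$$

For $i=1,\dots,I$, iterate

$$y_i=\frac{B_{i-1}x_{i-1}+a_iz_{i-1}}{B_i},\quad z_i=z_{i-1}-a_i\widehat{\nabla J}(y_i),\quad x_i=\frac{B_{i-1}x_{i-1}+a_iz_i}{B_i}.$$

Since $2\delta a_i^2\le B_i$, smoothness and convexity give

$$B_ig(x_i)\le B_{i-1}g(x_{i-1})+a_i\nabla J(y_i)^{\mathsf T}(z_i-w^o)+\tfrac14\|z_i-z_{i-1}\|^2.$$

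The three-point identity, unbiasedness and Young's inequality then yield

$$\mathbb E\{B_ig(x_i)+D(z_i)\}\le\mathbb ED(z_0)+\lambda\sum_{p\le i}a_p^2\big(2\beta^2\mathbb ED(y_p)+\sigma^2\big).$$

Each $y_p$ is a fixed convex combination of earlier $z$-iterates, and $D$ is convex. Also, $\sum_pa_p^2\le64/(\nu^2I)$. By induction, the right side is at most $2t/\nu$. Since $\nu B_I\ge4$, we obtain $\nu\mathbb ED(x_I)\le\mathbb Eg(x_I)\le t/2$.

Summing over stages as in B.1 gives $O(\mathcal R(\sqrt\kappa))$ rounds. All iterates are bounded independently of $M$, because $\|\nabla J_k(w)\|\le(\delta+\sqrt K\beta)\|w-w^o\|+\sqrt K\sigma$.

### C.2. Lower Bound

Repeat B.2–B.5 with $h=\frac12\|\cdot\|^2$ and $\nu b_j^2=t_j/(4N_j)$, replacing $\kappa$ by $\sqrt\kappa$ in $N(t)$ and $m_j$. Each link has Hessian norm $O(\nu\max_iN_i^2)=O(c^2\delta)$, and each coordinate occurs in at most two links. Hence $\nabla^2F\preceq\frac\delta4I$ for small $c$. This replaces (24) in the proof of Lemma 2.

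The heterogeneity, flatness and counting arguments are unchanged. We do not claim that the local costs are $\delta$-smooth in this case.

To remove the span restriction, draw a uniformly random isometry $U:\mathbb R^{3n}\to\mathbb R^M$ and use the costs

$$\nu\|w\|^2+G_k(U^{\mathsf T}w).$$

The minimizer becomes $Uw^o$, and Assumption 2 and the initial bound are preserved. Assumption 1 is preserved because $\|w-Uw^o\|\ge\|U^{\mathsf T}w-w^o\|$.

Consider an idealized run in which queries are answered using $\nu\|w\|^2+G_k(\Pi_WU^{\mathsf T}w)$. For construction (33), take $W=W_{j,k}$ for agent $k$ in round $j<n$. For construction (35), take $W=V_{j-1}$, where $j$ is the pointer after the tests for the current contact, and stop if the pointer passes $n$. The counting argument of B.5 applies to this run conditionally on $U$.

A query assigned to $W$, and the event that it is so assigned, depend on $U$ only through $U|_W$. The same holds for the output, with $W=V_{n-1}$, whenever the run ends before the last link is passed. Conditional on $U|_W$, the rest of $U$ is a uniformly random isometry into the orthogonal complement of $UW$. If $B$ bounds the norms of the queries and output, each such point satisfies

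$$\mathbb E\,\mathrm{dist}(U^{\mathsf T}w,W)^2\le\frac{3nB^2}{M-3n}.$$

The number of these points is bounded independently of $M$. By Markov's inequality and a union bound, all these distances are below any fixed positive threshold with probability tending to one as $M\to\infty$.

On this event, flatness makes the real and idealized runs coincide until the last link is passed. If it is never passed, the output satisfies $|y_n|\le1/4$. Consequently, a protocol that violates either round bound has expected gap at least

$$\Big(\frac13-o(1)\Big)\frac{25}8\epsilon>\epsilon$$

for large $M$. The protocol therefore fails on some fixed instance. □

## D. REFERENCES

[1] S. Jegnell and S. Vlaski, "Distributed relatively smooth optimization."

[2] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications," *Mathematics of Operations Research*, 2017.

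[3] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM Journal on Optimization*, 2018.

[4] F. Hanzely and P. Richtárik, "Fastest rates for stochastic mirror descent methods," *Computational Optimization and Applications*, 2021.

[5] R.-A. Dragomir, M. Even, and H. Hendrikx, "Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction," in *Proc. ICML*, 2021.

[6] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," *Mathematical Programming*, 2022.

[7] J. M. Aguirre and D. M. Ostrovskii, "Entropy-smooth convex optimization cannot be accelerated," arXiv:2607.27476, 2026.

[8] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[9] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," in *Proc. NeurIPS*, 2020.

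[10] C. Hou, K. K. Thekumparampil, G. Fanti, and S. Oh, "FedChain: Chained algorithms for near-optimal communication cost in federated learning," arXiv:2108.06869, 2021.

[11] K. K. Patel, M. Glasgow, A. Zindari, L. Wang, S. U. Stich, Z. Cheng, N. Joshi, and N. Srebro, "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," in *Proc. COLT*, 2024.

[12] R. Luo, S. U. Stich, S. Horváth, and M. Takáč, "Revisiting LocalSGD and SCAFFOLD: Improved rates and missing analysis," in *Proc. AISTATS*, 2025.

[13] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

[14] R. Wang, "Hessian-similar optimization with capped participation: Lower bounds and virtual masters," arXiv:2610.33835, 2026.

[15] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Analysis*, 1999.

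[16] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, 2023.

[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[18] G. Lan, "An optimal method for stochastic composite optimization," *Mathematical Programming*, 2012.
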